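# Metareasoning for Bounded-Depth Bellman Planners: Undecidable in Exact Arithmetic and Intractable to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays for planning time must decide at each step whether to think or to act. Lin, Kolobov, Kamar and Horvitz formalized this problem for Markov decision processes (MDPs). They solved it in time polynomial in the planner's running time, for deterministic, halting planners that ignore the agent's position. However, online planners such as BRTDP plan from wherever the agent is. We determine the complexity of metareasoning for planners that act greedily on a value table and think by performing Bellman backups in a connected region of bounded depth rooted at the current state.

For every such planner with exact arithmetic, it is undecidable whether thinking is worthwhile, and there is one finite MDP on which no computable metareasoning policy is optimal. With numbers written in binary, approximating the optimal cost within any given factor is EXPSPACE-hard. It is EXPSPACE-complete for efficiently simulable planners, including BRTDP with capped trials. With polynomially many bits of precision, approximation remains EXPTIME-hard. It is also PSPACE-hard for a deterministic planner of growing depth that solves the base MDP in polynomial time. All these lower bounds hold with a constant heuristic, when thinking has unit cost and does not move the agent.

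## 1 Introduction

Online planners such as RTDP [Barto et al., 1995] and BRTDP [McMahan et al., 2005] concentrate their effort around the agent. They search forward from its current state, update value estimates along the way, and keep these estimates for later. What the planner knows therefore depends on where the agent has stopped to think, as well as on how long it has thought.

Consider an underwater vehicle that spends battery power holding its position while it plans. A pause at the mouth of a channel improves its estimates for that channel. The improvement may be useless now and decisive an hour later, but only if a second pause elsewhere carries it to the states where it matters. To decide whether the first pause is worth its cost, the vehicle has to anticipate how its own estimates will evolve.

Lin et al. [2015] cast such decisions as an MDP whose states pair a world state with a configuration of the planner. They proved that this *meta-MDP* can be solved in time polynomial in the planner's running time. They also argued informally that optimal metareasoning leads to an infinite regress, and developed fast approximations for BRTDP. Their theorem assumes that the planner runs through one fixed sequence of configurations wherever the agent goes. Their algorithms and experiments use a planner that starts its trials at the current state, so the theorem does not cover them.

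We settle the complexity of metareasoning for that planner. Our lower bounds apply to every planner that acts greedily on a value table and backs up a connected region of bounded depth rooted at the agent, however it chooses its backups. With exact arithmetic, the sign of the value of computation is undecidable. Moreover, on one fixed finite MDP, every computable metareasoning policy is strictly worse than some other computable policy (Theorem 1). This gives the regress a precise form, which holds even when computation at the metalevel is free.

We then turn to approximation, with all numbers written in binary. Estimating the optimal cost within any given factor is EXPSPACE-hard, and so is making a first decision that loses less than that factor (Theorem 2). Exponential space suffices if the planner can be simulated efficiently (Theorem 3). Since the base MDP is solvable in polynomial time, this separates metareasoning from planning without any complexity assumption.

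Finally, we show that hardness survives fast convergence and rounding. Approximation is PSPACE-hard for a deterministic planner of growing depth that finds an optimal policy in polynomial time (Theorem 4). It is EXPTIME-hard for bounded-depth planners that round their values to polynomially many bits (Theorem 5).

## 2 Related Work

Decision-theoretic control of computation was developed by Horvitz [1987] and Russell and Wefald [1991]. Later work treats it by dynamic programming over performance profiles [Hansen and Zilberstein, 2001], by Bayesian selection [Hay et al., 2012], and by learning [Callaway et al., 2018; Budd et al., 2024; Labiosa and Hanna, 2026].

The closest lower bounds are those of Conitzer and Sandholm [2003], who prove NP- and PSPACE-hardness for abstract deliberation problems, and the P-completeness result of Lin et al. [2015]. In both, the reduction designs the deliberation process or the solver. Here the planner is given, and only the MDP is ours to choose. Ghugare et al. [2026] prove a time hierarchy for policies, in which the difficulty lies in the base task. To our knowledge, neither undecidability nor an unconditional superpolynomial lower bound was known for metareasoning about a standard planner on explicit finite MDPs.

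Other studies ask how hard it is to predict an MDP algorithm. This is PSPACE-complete for a form of policy iteration [Fearnley and Savani, 2015] and EXPTIME-complete for value iteration with a binary horizon [Balaji et al., 2019]. Varonka and Watanabe [2025] give decidable cases of reachability for Bellman operators. In those settings no agent influences the order of the updates. Madani et al. [2003] prove undecidability for partially observable planning, whereas our MDPs are fully observable.

Our proofs borrow three ideas. Storing a stack in the digits of a number is classical [Koiran et al., 1994]. Viewing a backup as passing a residual to predecessors underlies prioritized sweeping [Moore and Atkeson, 1993]. Using interactive proofs to show that stochastic optimization is hard to approximate follows Condon et al. [1997].

## 3 Preliminaries

A stochastic shortest path (SSP) MDP $M$ has a finite state set $S$, a start state $s_0$, a goal state, and finitely many actions in each non-goal state. Its transition probabilities $T(s,a,s')$ and costs $C(s,a)\ge 0$ are rationals written in binary. Some policy must reach the goal almost surely from every state. Every policy must have infinite expected cost from each state where it fails to do so. The optimal value function $V^*$ can be found in polynomial time by linear programming [Bertsekas and Tsitsiklis, 1996].

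Besides these ordinary actions, the agent has an action NOP, which it uses to think. Throughout, NOP costs 1 and leaves the world state unchanged. Our lower bounds therefore also hold in models that allow more general costs and effects of thinking.

A *table* is a function $V:S\to\mathbb{R}_{\ge0}$ that vanishes at the goal. Let

$$Q_V(s,a)=C(s,a)+\sum_{s'}T(s,a,s')V(s'),\qquad \Phi V(s)=\min_a Q_V(s,a),$$

with the minimum over ordinary actions. A *backup* of $s$ replaces $V(s)$ by $\Phi V(s)$. A table is a *monotone lower bound* if $V\le\Phi V$ and a *monotone upper bound* if $V\ge\Phi V$. Backups preserve either property, and move such a table toward $V^*$ without crossing it.

In a *public-coin interactive proof*, a verifier reads a stream of bits. Some are fair coin flips, and the others are chosen by a prover who has seen all earlier bits. On inputs in the language, some prover makes the verifier accept with probability 1. On other inputs, no prover makes it accept with probability above $1/4$. We use three facts:

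- **(IP1)** Every language in PSPACE has a polynomial-time verifier [Shamir, 1992].
- **(IP2)** Every language in EXPSPACE has an exponential-time verifier. This follows from (IP1) by padding.
- **(IP3)** Every language in EXPTIME has a verifier using exponential time and polynomial space. This follows by padding from the polynomial-time, logarithmic-space verifiers for P of Goldwasser et al. [2015].

Here "exponential" means $2^{\mathrm{poly}}$.

## 4 Formalization of Metareasoning for Agent-Centered Planners

We call the planners that we study *agent-centered*, following Koenig [2001]. Such a planner $B$ is an algorithm, possibly randomized, with these properties:

- It keeps a table $V$, initially a heuristic $h$ supplied with $M$. We call $B$ *optimistic* if it takes a monotone lower bound as $h$, and *pessimistic* if it takes a monotone upper bound. It may keep any other data. Its *configuration* $\chi$ consists of everything it keeps.
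- In state $s$, it recommends an ordinary action minimizing $Q_V(s,a)$. Ties are broken in a fixed order.
- Each NOP in state $s$ gives it one *thinking cycle*. The cycle terminates, and replaces $V$ by the result of a finite sequence of backups or the limit of an infinite one. The set $E$ of states backed up must contain $s$.

**Definition 1.** A cycle at $s$ has *depth at most $D$* if each state of $E$ can be reached from $s$ by a path of at most $D$ positive-probability transitions that stays in $E$. A planner has *bounded depth* if one constant $D$ works for all its cycles.

Examples include LRTA* with one-step lookahead [Korf, 1990], RTDP with capped trial length, and the planner that exactly solves the subproblem within distance $D$ of the agent. BRTDP with capped trials is a pessimistic example. Its upper bound is $V$, and its lower bound is part of the other data. Lin et al. [2015] cap its trials at 50 actions. Arithmetic is exact everywhere except in Theorem 5.

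**Definition 2.** The *metareasoning problem* $\mathrm{Meta}_B(M)$ is an MDP on pairs $(s,\chi)$ with two actions. *Acting* executes the recommended action and leaves $\chi$ unchanged. *Thinking* costs 1, leaves $s$ unchanged, and runs one cycle at $s$. Let $W$ be the optimal expected cost, and let $W_{\mathrm{act}}$ and $W_{\mathrm{think}}$ be the optimal costs given the first decision. The *value of computation* is $\mathrm{VOC}=W_{\mathrm{act}}-W_{\mathrm{think}}$.

This is the model in which Lin et al. develop their algorithms. It has countably many states, two actions and nonnegative costs. Hence $W=\min(W_{\mathrm{act}},W_{\mathrm{think}})$, and always choosing a minimizer is optimal [Strauch, 1966]. Conversely, if $W$ is finite at the start, an optimal policy chooses a minimizer after every history that it reaches with positive probability.

We write $n$ for the length of the input. A policy is *computable* if an algorithm maps each history to a decision. The algorithm may be randomized, provided that it halts almost surely.

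## 5 Simulating Programs with Bellman Backups

We build MDPs in which the planner's table is the memory of a computer. Thinking writes to this memory, and the recommended action reads from it. There are three obstacles. Values move in only one direction, so nothing can be erased. The planner chooses its own backups, and the agent may think anywhere. Finally, a transition that lets an action depend on the value of a state can also carry the agent to that state.

Fix a planner of depth at most $D$, where $D\ge1$. The construction has parameters $H\ge16$ and $0<\delta\le1/100$.

### 5.1 Offsets, Exits and Entrances

For an optimistic planner, set $\sigma=+1$ and $h=0$. For a pessimistic one, set $\sigma=-1$ and $h=H$ on all non-goal states. Write

$$V=h+\sigma u .$$

Then $u$ starts at zero and never decreases.

An action at $s$ has *leak* $p$ and *offset* $o$ if it moves directly to the goal with probability $p$ and costs $o+p\,h(s)$. For either sign,

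$$Q_V(s,a)-h(s)=o+\sigma\sum_{s'}T(s,a,s')\,u(s').\tag{1}$$

An *exit* is a state with one action, which leads to the goal at a cost between $0$ and $H$. The exit WIN costs $0$ and the exit LOSE costs $H$. We will also use states called *guards*, defined in Section 5.4.

Every guard or exit $q$ has its own *entrance*, a chain of $D$ states leading to $q$ by deterministic actions of cost zero. A transition "to $q$", other than a self-loop, always goes to the first state of this chain. Thus a cycle can back up $q$ only when the agent is at $q$ or in its entrance. An agent in the entrance of an exit can reach the goal only through that exit.

A table is *clean* if no guard or exit has been backed up. In a clean table, $u=0$ on all guards, exits and entrances.

### 5.2 Storing Data

Let $R=D+2$ and $\mu=\delta/8$. A *ring* consists of *memory states* $x_0,\dots,x_{R-1}$, each with one action.

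- The action at $x_i$ moves to $x_{i-1\bmod R}$ with probability $\delta$.
- The *head* $x_0$ has offset $\sigma\mu$ and leak $\delta$. The other states have offset and leak zero.
- A head may *tap* one other ring, by moving to that ring's last state with probability $\delta$. A tapped ring has no tap of its own.
- The remaining probability at a memory state $x$ goes to a guard belonging to $x$, called its *root*.

Define the *residual* of a memory state by

$$r(x)=\mu\cdot[x\text{ is a head}]+\delta\sum_y u(y)-u(x),$$

where $y$ ranges over the memory successors of $x$. This is an affine function of $u$.

Suppose that $u=0$ on the entrances of the roots. By (1), a backup of $x$ adds $r(x)$ to $u(x)$. It therefore adds $\delta r(x)$ to the residual of each memory predecessor, and sets the residual of $x$ to zero. Since $x$ has at most two memory successors, induction also gives

$$0\le u(x)\le 2\mu=\delta/4.\tag{2}$$

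When a ring has exactly one state of positive residual, we say that this state holds the ring's *token*. Initially all tokens are at the heads. Backing up a token at $x_i$ moves it to $x_{i+1\bmod R}$.

**Lemma 1.** *Suppose that the table is clean, each ring has a token, and $x$ holds one. If the ring of $x$ has a tap, suppose also that the tapped ring's token is at its head. Then any positive number of cycles at $x$ changes the table exactly as one backup of $x$ does.*

*Proof.* The only non-goal states within distance $D$ of $x$ are memory and entrance states. Backing up the latter changes nothing. The next position of the token is at distance $R-1>D$ from $x$, and the head of a tapped ring is at distance at least $R$. So every other memory state within reach has residual zero, both before and after $x$ is backed up. The first cycle must back up $x$, and repeating that backup has no effect. ∎

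To *fire* a ring whose token is at its head, back up $x_0,\dots,x_{R-1}$ in order. This returns the token to the head and multiplies its residual by $\beta=\delta^R$. Firings do not always commute, and we use this to store data.

A *program* is a finite flowchart that operates on a set of *data rings*. Its instructions are:

- `back up x` and `skip`, each with one successor;
- `test ℓ`, which branches on the sign of a linear combination $\ell$ of residuals;
- `coin` and `choice`, which branch on a fair coin and on a player's decision, respectively;
- `halt 0` and `halt 1`.

**Lemma 2.** *A Turing machine with a given input, which may request random bits and chosen bits, can be simulated by a program with $O(R)$ instructions per step or input symbol. The program's size is polynomial in $R$ and in the sizes of the machine and input. In every run, data rings are fired one at a time, tests occur only between firings, and no tested expression is zero.*

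*Proof.* It suffices to implement two stacks over the alphabet $\{1,2\}$. For each stack, take rings $X,X',Y$, where $X$ and $X'$ both tap $Y$. Let $a,a',c$ be the residuals at their heads.

Firing $X$ multiplies $a$ by $\beta$, and firing $X'$ multiplies $a'$ by $\beta$. Firing $Y$ has the effect

$$(a,a',c)\mapsto(a+\beta c,\ a'+\beta c,\ \beta c).$$

Each ring keeps exactly one token throughout. Put

$$z=\frac{a-a'}{(1-\beta)c},$$

which is initially zero. Substitution gives the following operations.

| Rings fired, in order | New value of $z$ |
|---|---|
| $X,\ X'$ | $\beta z$ |
| $Y$ | $z/\beta$ |
| $X,\ Y,\ X'$ | $z+1$ |
| $X',\ Y,\ X$ | $z-1$ |

Represent the stack $d_1d_2\cdots d_k$, with $d_1$ on top, by $z=\sum_i d_i\beta^{i-1}$. To push a digit, multiply by $\beta$ and add the digit. To pop, subtract the top digit and divide by $\beta$.

The digits below the top contribute at most $2\beta/(1-\beta)<1/2$. So comparing $z$ with $1/2$ and $3/2$ detects an empty stack and reads the top digit, without ties. Comparing $z$ with a constant $v$ is a test of $a-a'-v(1-\beta)c$. ∎

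We use only programs obtained from this lemma, with `skip` instructions inserted as needed. In particular, we assume that the flowchart has no cycles of length one or two, and that the two successors of a branch are distinct.

### 5.3 Storing the Program Counter

We keep the program counter in the table too. An agent that lands on an unintended memory state then cannot disturb the program unless it thinks there.

Give each instruction $i$ its own ring $F_i$, called its *flag*, which neither taps nor is tapped. A flag is *down* when its token is at the head, and *up* otherwise. The following rules say which memory states are *due*.

1. If no flag is up, the head of the first instruction's flag is due.
2. Suppose that only $F_i$ is up.
   - If $i$ halts, nothing is due.
   - If $i$ is `back up x` and $x$ holds a token, then $x$ is due.
   - If $i$ is `coin` or `choice`, the heads of both successors' flags are due.
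   - Otherwise, the head of the next instruction's flag is due. At a test, the sign of $\ell$ determines that instruction.
3. If $F_i$ and $F_j$ are up and $j$ is a successor of $i$, the state holding the token of $F_i$ is due.

Call the memory contents *legal* if they arise from the initial contents by repeatedly backing up one due state. This process performs the current instruction, raises the next flag, and lowers the old one. It therefore runs the program, using at most $R+1$ backups per instruction.

In legal memory, every due state meets the token conditions of Lemma 1. A state that has just been backed up is not due, because its residual is zero.

Whether $x$ holds its ring's token is given by the sign of $r(x)$ minus the sum of the other residuals in that ring. This expression is never zero in legal memory. At most two flags are up at once. Hence a decision tree of polynomial size, whose tests are never tied on legal memory, determines the applicable rule, the due states, and the output if the program has halted. The shape of the tree does not depend on $\delta$.

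### 5.4 Guards

A guard has an action `quit` and one or two actions `go`. Each has a *target*, which is a distribution over states. The target of `quit` is LOSE.

- The offset of `quit` is $(4\sigma+1)\delta$. The offset of `go` is $4\sigma\delta$, up to the adjustment below.
- If $\sigma=+1$, the `go` actions are *lazy*. If $\sigma=-1$, `quit` is lazy. A lazy action has a self-loop of probability $1/2$ and leak $\delta/2$. Any other guard action has no self-loop and leak $\delta$.
- All probability not otherwise assigned goes to the target.

There are three kinds of guard. A *root* has one `go` action, whose target is another guard. A *dispatcher* has one `go` action, whose target is a distribution over memory states, WIN, and the switch defined below. A *test guard* has actions $\mathtt{go}_+$ and $\mathtt{go}_-$, whose targets are other guards or exits.

A test guard evaluates an affine function $\ell(u)=\ell_0+\sum_x\ell_xu(x)$, where $x$ ranges over the memory states and the switch. Scale $\ell$ by a positive factor so that $|\ell_0|+\sum_x|\ell_x|\le\delta/4$. Add $\ell_0$ to the offset of $\mathtt{go}_-$. For each $x$, add a *read transition* to $x$ with probability $|\ell_x|$. It belongs to $\mathtt{go}_-$ if $\sigma\ell_x>0$, and to $\mathtt{go}_+$ otherwise. In a clean table, (1) gives

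$$Q_V(q,\mathtt{go}_-)-Q_V(q,\mathtt{go}_+)=\ell(u).\tag{3}$$

Some of our MDPs contain one further state, the *switch* $w$. It is built like a guard with one `go` action, except that it has no entrance and its offsets are divided by 32. Its two targets may be any distributions over exits and guards that have no transition to $w$. The switch does not count as a guard, so backing it up leaves a table clean.

**Lemma 3.** *Suppose that the table is clean.*

*(a) The switch recommends `go` if it has never been backed up, and then $u(w)=0$. Otherwise it recommends `quit`, and $\delta/8\le u(w)\le\delta/4$.*

*(b) Every guard recommends a `go` action. At a test guard with $\ell(u)\ne0$, it is the one matching the sign of $\ell(u)$.*

*(c) A cycle at a guard $q$ or in its entrance either leaves the table unchanged or backs up $q$. Once $q$ has been backed up, the agent can leave $q$ only by `quit`, however much it thinks.*

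*Proof.* (a) Let $\rho=\delta/32$. For either sign, (1) gives

$$Q_V(w,\mathtt{go})-Q_V(w,\mathtt{quit})=-\rho+u(w)/2.$$

The first backup sets $u(w)=4\rho$, after which this difference is positive. Any backup sets $u(w)$ to at most $\max(5\rho,\,3\rho+u(w)/2)$, so $u(w)\le6\rho<\delta/4$. This argument needs only that $u=0$ on the entrances to which $w$ leads.

(b) and (c) Consider any time at which no guard or exit other than $q$ has been backed up. Then $u=0$ on all entrances except possibly that of $q$. If $q$ has a transition to a memory state, it is not a root, so (2) holds. If $q$ has a transition to $w$, then $w$ does not lead to $q$, so $u(w)\le\delta/4$.

The offset adjustment, read transitions and target of a `go` action therefore contribute a total $\xi$ to (1), with $|\xi|\le\delta/2$. For either sign,

$$Q_V(q,\mathtt{go})-Q_V(q,\mathtt{quit})=-\delta+u(q)/2+\xi.\tag{4}$$

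This is negative when $u(q)=0$. Together with (3), that proves (b).

By Definition 1, a cycle in the entrance that does not back up $q$ backs up only states of that entrance, and so changes nothing. The first backup of $q$ makes $u(q)\ge3.5\delta$, after which (4) is at least $\delta/4$. No other guard or exit can be backed up before the agent leaves $q$, so (4) remains valid until then. ∎

### 5.5 Putting the Pieces Together

Fix a program and a probability $\gamma\in(0,1]$. The root of each memory state $x$ leads to its own copy of the decision tree of Section 5.3, built from test guards. Leaves that cannot occur with legal memory go to LOSE. The other leaves are as follows.

- **The program has halted with output $b$.** Go to a guard or exit $q_b$, specified later.
- **The state $x$ is still due.** Go to LOSE. The one exception is when $x$ is the first option of a `choice`, in which case dispatch the agent to the second option.
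- **Otherwise,** dispatch the agent to a due state. At a `coin`, the two options are equally likely. At a `choice`, use the first option.

To *dispatch* the agent is to send it to a dispatcher whose target is the indicated destination with probability $\gamma$, and WIN otherwise. Unless we say otherwise, the start state is the head of the first instruction's flag.

All costs are nonnegative, and $h$ is monotone in the required direction. The only zero-cost actions are at entrances, at memory states other than heads, and at WIN. Their transitions form no cycle, so every infinite trajectory has infinite cost. Always choosing `quit` reaches the goal almost surely. Thus we have an SSP MDP.

Every positive-cost ordinary action outside the exits costs at most $2\delta H$ and has leak at least $\delta/2$. Such actions cost at most $4H$ in total, in expectation. Adding the cost of an exit, we obtain:

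$$\text{From any meta-state, never thinking again costs at most }5H.\tag{5}$$

For legal memory, the *route* from $x$ is the sequence of guards, with their entrances, prescribed above. Let $d$ bound the number of guards on a route, and put $\varepsilon=3(d+1)\delta$.

A *round* begins when the agent acts at a memory state. It ends when the agent next reaches a memory state, the switch, the entrance of an exit, or the goal. An *accident* is a leak, a read transition, or a transition between memory states.

**Lemma 4.** *Consider a round that begins with a clean table and legal memory. Under any policy, an accident occurs with probability at most $\varepsilon$. If none occurs, the agent follows the route with the table unchanged, or is sent to LOSE, or incurs infinite cost. An agent that does not think almost surely follows the route unless there is an accident, and pays at most $2H\varepsilon$ for the round in expectation.*

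*Proof.* The first action causes an accident with probability at most $3\delta$. At a guard, each action causes one with probability at most $2\delta$, conditional on leaving the guard. Lemma 3 gives the list of outcomes. Without thinking, the agent takes at most $1+2d$ positive-cost actions in expectation, each costing at most $2\delta H$. ∎

## 6 Theoretical Analysis of Optimal Metareasoning

We now arrange that a single decision to think is worthwhile exactly when a given program will output 1.

**Theorem 1.** *Let $B$ be any agent-centered planner of bounded depth with exact arithmetic. The following hold even with a heuristic that is constant on non-goal states.*

*(a) Given $M$, it is undecidable whether $\mathrm{VOC}>0$ at the start. No algorithm outputs an optimal first decision for every $M$.*

*(b) There is one finite MDP on which no computable metareasoning policy is optimal. On this MDP, every computable policy has strictly greater cost than some other computable policy.*

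*Proof.* Take a program with no `choice` instructions. Mark a `skip` instruction that is executed at most once, does not immediately follow a `coin`, and is followed by no `coin` at any later time. Let $y$ be the head of its flag. Set $H=16$ and $\gamma=10^{-3}$, and choose $\delta$ so that $\varepsilon\le10^{-3}$.

*The guess.* Redirect to the switch $w$ every dispatcher transition that leads to $y$. Add a new dispatcher $g$, which dispatches the agent to $y$ itself. At the switch, the target of `go` is uniform on $g$ and a new exit TOLL. The target of `quit` is uniform on $g$ and WIN.

Let $c_{\mathrm{go}}$ and $c_{\mathrm{quit}}$ be the expected costs of repeating the respective action until the agent leaves $w$. Both are at most $4\delta H$. Give TOLL the cost

$$\theta=\frac{2(1+c_{\mathrm{quit}}-c_{\mathrm{go}})}{1-\delta}\in[0,3].$$

Say that the agent's *guess* is 1 if $w$ has been backed up, and 0 otherwise. For $b\in\{0,1\}$, let $q_b$ be a test guard that reads the guess from the sign of $u(w)-\delta/16$. It leads to WIN if the guess is $b$, and otherwise to an exit of cost $1/4$.

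*Forced decisions.* Suppose that the table is clean and the memory is legal. Call the agent *free* if it is at a memory state that is not due, on the route from such a state, or at $g$ or in its entrance. By Lemma 4 and (5), a free agent that never thinks again pays at most

$$2H\varepsilon+5H(\gamma+\varepsilon)+\tfrac14<\tfrac12.$$

Thinking costs at least 1, so a free agent strictly prefers to act. The same holds at the switch once it has been backed up, since acting then costs at most $c_{\mathrm{quit}}+1/4<1$.

At a due state, one cycle makes the agent free, by Lemma 1. Hence $W_{\mathrm{think}}<3/2$. By Lemma 4, $W_{\mathrm{act}}\ge(1-\varepsilon)H$. So the agent strictly prefers to think there.

Thus optimal play backs up a memory state exactly when the agent is there and it is due. The table stays clean and the memory stays legal, even after accidents.

*The decision at the switch.* Suppose that the agent first reaches $w$, with $y$ due. Let $W_i$ be the expected optimal cost from the entrance of $g$ with guess $i$. Acting until it leaves $w$, and then playing optimally, costs

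$$A=c_{\mathrm{go}}+(1-\delta)(\theta+W_0)/2,$$

whereas

$$W_{\mathrm{think}}=1+c_{\mathrm{quit}}+(1-\delta)W_1/2.$$

By the choice of $\theta$, we have $A-W_{\mathrm{think}}=(1-\delta)(W_0-W_1)/2$. If `go` is not lazy, then $W_{\mathrm{act}}=A$. If it is lazy, then $W_{\mathrm{act}}=(A+W)/2$ and $W=\min(A,W_{\mathrm{think}})$. In both cases VOC has the sign of $W_0-W_1$.

From $g$, optimal decisions are forced until the agent reaches $q_0$, $q_1$, an exit or the goal. The agent cannot return to $w$ during this phase: it backs up $y$ before beginning any round, and $y$ is never due again. No recommendation in the phase depends on $u(w)$. By Lemma 1, the memory does not depend on the planner's other data either. The trajectory and cost of this phase therefore have the same distribution for both guesses.

If the program never halts, neither $q_b$ is reached, so $W_0=W_1$. If it halts with output $b$, then $q_b$ is reached with positive probability and $q_{1-b}$ is not reached. From $q_b$, the optimal cost is at most $7H\varepsilon<1/8$ with guess $b$. It is at least $(1-\varepsilon)/4>1/8$ with the other guess. Consequently, at the switch,

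$$\mathrm{VOC}\ \begin{cases}>0&\text{if the program outputs }1,\\<0&\text{if it outputs }0,\\=0&\text{if it never halts.}\end{cases}\tag{6}$$

*Proof of (a).* Let $\varphi_e$ be the $e$-th partial computable function with values in $\{0,1\}$. No total computable function agrees with $\varphi_e(e)$ wherever the latter is defined, since its negation would give a contradiction at its own index. It is also undecidable whether $\varphi_e(e)=1$.

Given $e$, take a program that begins with the marked instruction and then computes $\varphi_e(e)$. Make $w$ the start state. Both claims follow from (6).

*Proof of (b).* Use one program that flips coins to generate a random integer $e$, giving each value positive probability. It then executes the marked instruction and computes $\varphi_e(e)$ with a universal machine.

For each $e$, consider an accident-free history that generates $e$, thinks exactly at due states, and ends on arrival at $w$. We can compute such a history by simulating $B$ along a branch of positive probability. Its decisions are forced, so every optimal policy reaches it with positive probability.

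Suppose that an optimal policy were computable. Run it on this history, searching over its random bits if necessary until it returns a decision. By (6), this gives a total computable extension of $e\mapsto\varphi_e(e)$, which is impossible.

Finally, take a deterministic optimal policy. It reaches the goal almost surely, since its cost is finite. Follow it on a finite, prefix-closed set of histories, and never think outside that set. The resulting policy is computable. By (5), its cost tends to the optimum as the set grows. Some such policy therefore beats any given computable policy. ∎

## 7 The Complexity of Approximate Metareasoning

The losses in Theorem 1 can be extremely small, so one might still hope for a fast metareasoner with an approximation guarantee. We rule this out through the following problem.

**Definition 3.** The *gap problem* for $B$ takes $M$, $h$, and integers $K\ge1$ and $G\ge2$ in binary. It asks whether $W\le K$ or $W\ge GK$ at the start, given that one of the two holds.

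### 7.1 Planners of Bounded Depth

**Theorem 2.** *For every agent-centered planner of bounded depth with exact arithmetic, the gap problem is EXPSPACE-hard. So is choosing the better first decision, given that one of $W_{\mathrm{act}}$ and $W_{\mathrm{think}}$ is at least $G$ times the other. Both reductions use a constant heuristic and work for any prescribed $G$, in time polynomial in their input length and $\log G$.*

*Proof.* Fix a language in EXPSPACE and an input. By (IP2), it has a verifier that always stops within $\tau$ steps, where $\tau$ is exponential in the input length. Convert the verifier into a program by Lemma 2. Its random bits become `coin` instructions, the prover's bits become `choice` instructions, and acceptance becomes `halt 1`. Build the MDP with $\gamma=1$, $q_1=\mathrm{WIN}$ and $q_0=\mathrm{LOSE}$.

By Lemmas 1 and 4, until an accident occurs, the agent arrives only at memory states that are due. At such a state it can advance the program by thinking. If it does not think, it either passes to the second option of a `choice` or is sent to LOSE. So at most $N=O(R^2\tau)$ rounds begin before the first accident. We take $N\ge3$, set

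$$K=N+1,\qquad H=2GK,$$

and choose $\delta$ as large a power of $1/2$ as possible subject to $7HN\varepsilon\le1$. All numbers in the MDP have polynomially many bits.

Suppose that the input is in the language. Let the agent run the program, resolving choices as the successful prover does. After an accident, let it never think again. It thinks at most $N$ times, and reaches WIN unless there is an accident. By Lemma 4 and (5),

$$W\le N+2HN\varepsilon+5HN\varepsilon\le K.$$

Now suppose that the input is not in the language. Without an accident, the agent reaches WIN only by completing an accepting run of the verifier. Each coin of that run is drawn fairly by a dispatcher. The agent cannot have it redrawn, because refusing to record it leads to LOSE.

Any policy thus defines a prover, which simulates the planner and all other randomness itself. So the probability of reaching WIN without an accident is at most $1/4$. The probability of an accident is at most $N\varepsilon\le1/4$. In all remaining cases the agent pays at least $H$. Hence $W\ge H/2=GK$.

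For the first decision, carry out this construction with $100G^2$ in place of $G$. Add a switch as the start state. Its `go` action leads to an exit of cost $10GK$, and its `quit` action dispatches the agent to the old start state. The bounds above hold whatever other data the planner has. If the input is in the language,

$$W_{\mathrm{think}}\le K+2\le2K,\qquad W_{\mathrm{act}}\ge4GK.$$

If it is not,

$$W_{\mathrm{act}}\le11GK,\qquad W_{\mathrm{think}}\ge50G^2K.\qquad∎$$

By the space hierarchy theorem, there is a constant $c>0$ such that any algorithm for either problem uses space at least $2^{n^c}$ on infinitely many inputs. In particular, no polynomial-time estimate of VOC, myopic or otherwise, guarantees a constant-factor approximation on all MDPs.

The proof also applies to the *metareasoning gap* of Lin et al. [2015], which is the cost of never thinking divided by $W$. In the first construction, never thinking costs between $H/2$ and $5H$. So for any $G>10$, it is EXPSPACE-hard to distinguish a metareasoning gap of at most 10 from one of at least $G$.

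For a matching upper bound, call a planner *efficiently simulable* if its first $t$ cycles always take time polynomial in $n+t$, and it makes its random choices with rational probabilities that it computes. RTDP and BRTDP with a fixed number of capped trials per cycle qualify. Indeed, each backup adds only polynomially many bits to a common denominator of their values.

**Theorem 3.** *For an efficiently simulable agent-centered planner with exact arithmetic, the initial values of $W$, $W_{\mathrm{act}}$ and $W_{\mathrm{think}}$ can be computed to within $2^{-n}$ in exponential space. If the planner also has bounded depth, its gap problem is EXPSPACE-complete.*

The proof is in Appendix A.1.

### 7.2 Planners That Converge

A planner of bounded depth may never learn about distant states while the agent stays in place. Hardness does not depend on this.

**Theorem 4.** *Let $B$ be an agent-centered planner with exact arithmetic.*

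*(a) If its $t$-th cycle has depth at most $\lceil\log_2(t+1)\rceil$, its gap problem is EXPSPACE-hard.*

*(b) If its $t$-th cycle has depth at most $\lceil t^{1/3}\rceil$, its gap problem is PSPACE-hard for every fixed $G$.*

*Proof.* In the first construction of Theorem 2, the successful policy thinks at most $N\le H$ times. A run with more than $H$ cycles costs more than $H$, so it can be counted among the losing runs. The proof therefore needs the depth bound $D$ only for the first $H$ cycles.

We have $H=O(GD^2\tau)$. For (a), we can choose $D=O(\log(G\tau))$ with $D\ge\log_2(H+1)$. This $D$ is polynomial in the input length and $\log G$. For (b), use (IP1), so that $\tau$ is polynomial, and choose $D=O(G\tau)$ with $D^3\ge H$. In both cases the MDP has polynomial size. ∎

For example, consider the planner that in cycle $t$ uses linear programming to solve the subproblem within distance $\lceil t^{1/3}\rceil$ of the agent, with the current table as terminal costs. This solution is the limit of repeated backups in that region. The planner is deterministic. After $|S|^3$ cycles, which take polynomial time, it knows $V^*$ on every state that is still reachable, and it can halt.

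Yet its gap problem is PSPACE-hard. Unless P = PSPACE, the polynomial bound of Lin et al. [2015] therefore cannot be extended to planners that consult the agent's position.

### 7.3 Planners with Finite Precision

The stacks of Lemma 2 use more digits as the computation proceeds. Suppose instead that the input includes a precision $b$ in unary, and that $h$ takes values in $2^{-b}\mathbb{Z}$. Each backup is rounded toward $h$ to a multiple of $2^{-b}$, which keeps the table a monotone bound.

**Theorem 5.** *For every agent-centered planner of bounded depth that rounds in this way, the gap problem is EXPTIME-hard, even with a constant heuristic and any prescribed $G$. It is EXPTIME-complete if the planner's configurations have polynomial size and each cycle takes polynomial time, with computed rational probabilities for its random choices.*

The proof is in Appendix A.2. Since P ≠ EXPTIME, polynomial-time approximation is impossible here as well.

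## 8 Conclusion and Future Work

Deciding when to run a planner can be much harder than solving the problem that the planner works on. For agent-centered planners of bounded depth with exact arithmetic, optimal metareasoning is uncomputable and its approximation is EXPSPACE-hard. With polynomial precision, approximation remains EXPTIME-hard. Changing how such a planner selects its backups cannot help, since the lower bounds hold for every selection rule.

These are worst-case results. The constructions use nearly tied actions and very small probabilities, and the exponential lower bounds use exponentially long runs. They also rely on the model's requirement that the agent execute the planner's recommendation when it acts. It would be useful to know whether well-separated action values, or the ability to undo actions cheaply, allow efficient approximation. We have not treated RTDP with uncapped trials, or planners such as UCT that average sampled returns.

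## A Appendix

### A.1 Proof of Theorem 3

*Cost bounds time.* Let $p$ be the least positive transition probability and $c$ the least positive cost, including that of NOP. Let $S_0$ contain only the goal. Form $S_{k+1}$ by adding to $S_k$ each state at which every zero-cost action has a transition into $S_k$.

These sets exhaust $S$. Otherwise, each remaining state would have a zero-cost action that stays among the remaining states, contrary to the SSP condition.

Hence, under any behavior, each block of $|S|$ steps has probability at least $p^{|S|}$ of reaching the goal or costing at least $c$. Sum this over the first $k$ blocks. If their expected total cost is $J$, the expected number of steps taken in them is at most

$$|S|\,p^{-|S|}(1+J/c).\tag{7}$$

*A uniform bound on $W$.* We claim that $W\le\Lambda$ at all reachable meta-states, for some $\Lambda=2^{\mathrm{poly}(n)}$.

For a pessimistic planner, let the agent never think. The recommended action satisfies $C(s,a)+\mathbb{E}V(s')\le V(s)$, so the total expected cost is at most $V(s)\le h(s)$.

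For an optimistic planner, let the agent think once before each action. Let $V$ and $V'$ be the tables before and after a cycle at $s$, and let $\Delta=\|V'-V\|_\infty$. Since $s$ is backed up and values only increase,

$$V'(s)\ge\Phi V(s)\ge\Phi V'(s)-\Delta.$$

The action that follows therefore satisfies

$$C(s,a)+\mathbb{E}V'(s')=\Phi V'(s)\le V(s)+2\Delta.$$

Along any run, the values of $\Delta$ sum to at most $|S|\,\|V^*\|_\infty$. By telescoping, the ordinary actions cost at most $(2|S|+1)\|V^*\|_\infty$ in expectation, which is $2^{\mathrm{poly}(n)}$. Applying (7) to the ordinary actions bounds their expected number, and hence the cost of thinking. This proves the claim.

*Truncation.* Let $t$ be a multiple of $|S|$, and let $W^{(t)}$ be the least expected cost of the first $t$ steps. Clearly $W^{(t)}\le W\le\Lambda$. Follow a policy attaining $W^{(t)}$ and then continue optimally. By (7) and Markov's inequality,

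$$W\le W^{(t)}+\frac{\Lambda\,|S|\,p^{-|S|}(1+\Lambda/c)}{t}.$$

The error is below $2^{-n-1}$ for some $t=2^{\mathrm{poly}(n)}$.

Compute $W^{(t)}$ by depth-first recursion over the agent's decisions, the world's transitions and the planner's random choices. The depth of the recursion and the size of each configuration are polynomial in $n+t$. Minima and averages do not amplify errors, so $\mathrm{poly}(n+t)$ bits per intermediate value keep the total rounding error below $2^{-n-1}$. The space used is exponential.

Fixing the first decision gives $W_{\mathrm{act}}$ and $W_{\mathrm{think}}$ in the same way. Since $GK-K\ge1$, the approximation solves the gap problem. Hardness is Theorem 2. ∎

### A.2 Proof of Theorem 5

*Membership.* The meta-MDP has exponentially many states and can be written down in exponential time. By (7), a policy that fails to reach the goal almost surely has infinite cost. Remove the states from which no policy reaches the goal almost surely, together with the actions that can lead to them. Solve what remains by linear programming.

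*Rings that store bits.* For hardness, we use rings whose tokens shrink very slowly. Let $\delta<\eta$ be powers of $1/2$, with $\eta H\le1/4$. Put $\mu=\eta\delta/4$, and choose $b$ so that $2^{-b}=\mu/4$.

For $i\ge1$, the action at $x_i$ now moves to $x_{i-1}$ with certainty, at cost zero. The head has offset $\sigma\mu$ and leak $\delta$. It moves to $x_{R-1}$ with probability $1-\eta$, and to the ring's root with probability $\eta-\delta$. There are no taps, and each ring has a single root.

While $u=0$ on the root's entrance, backups have the effects

$$u(x_i)\leftarrow u(x_{i-1})\quad(i\ge1),\qquad u(x_0)\leftarrow\big\lfloor\mu+(1-\eta)u(x_{R-1})\big\rfloor_b,$$

where $\lfloor\cdot\rfloor_b$ rounds down to a multiple of $2^{-b}$. Thus $u\le\mu/\eta=\delta/4$ on the ring, as in (2). Since $3.5\delta$ is a multiple of $2^{-b}$, parts (b) and (c) of Lemma 3 still hold.

A ring is always in one of two forms.

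- It is *down* if all its values are equal. Its token is then at the head.
- It is *up*, with its token at $x_i$ for some $i\ge1$, if $x_i,\dots,x_{R-1}$ have a common value $v$ and $x_0,\dots,x_{i-1}$ have the larger value $\lfloor\mu+(1-\eta)v\rfloor_b$.

Only a backup of the token can change the ring. A cycle at $x_j$ cannot reach $x_{j+1\bmod R}$, so it increases the head's value at most once, and by at most $\mu$. During the first $H$ cycles, all values in the ring are therefore at most $H\mu$. Each backup of a token at the head then increases its value by at least

$$\mu-\eta H\mu-2^{-b}\ge\mu/2.$$

So the sign of $u(x_0)-u(x_{R-1})-\mu/4$ tells whether the ring is up or down. We read this as a bit. As in Theorem 4, runs with more than $H$ cycles count as losses.

*Programs.* By (IP3), a language in EXPTIME has a verifier using polynomial space and exponential time. For a given input, write it as a flowchart of polynomial size over polynomially many Boolean variables. Its instructions set a variable to a constant, test a variable, flip a coin, make a choice, skip or halt. As before, exclude cycles of length one or two, and give each branch distinct successors.

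Give each variable and each instruction a ring, and apply the rules of Section 5.3 to whole rings. A variable's ring is due if the current instruction assigns it a value different from its present one. A flag is due when the rules call for raising or lowering it. In each case, flipping the bit advances the program and makes that ring no longer due.

Build the routes as in Section 5.5, with $\gamma=1$, $q_1=\mathrm{WIN}$ and $q_0=\mathrm{LOSE}$. Dispatchers send the agent to the state $x_{R-1}$ of the indicated ring. The agent starts at that state of the first flag.

*Analysis.* A round now consists of a visit to a ring and the route that follows. Only leaks and read transitions count as accidents. Their probability in a round is at most $\delta/\eta+2d\delta$.

During a visit, the agent can change only the ring that it is visiting. When it leaves, it has either flipped the bit, which advances the program, or left the bit as it was, so that the ring is still due. These are the same two options as in Theorem 2.

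An agent that wants to flip the bit thinks whenever it reaches the token, until the bit has changed. Each such cycle advances the token by exactly one position. The agent needs at most $R$ cycles and $R$ passes through the head. It is carried out of the ring too early with probability at most $R\eta$.

Let $N\ge3$ be an exponential bound on the number of rounds that begin before the first accident. Put

$$K=NR+1,\qquad H=2GK,\qquad\varepsilon'=R\eta+\delta/\eta+2d\delta.$$

Choose $\eta$ and then $\delta$, each with polynomially many bits, so that $7HN\varepsilon'\le1$. This ensures $\eta H\le1/4$, and $b$ is polynomial. Ordinary actions cost at most $2\delta H(1/\eta+2d)\le2H\varepsilon'$ per round in expectation, and (5) still holds.

If the input is in the language, let the agent follow the successful prover, and never think again after an accident or an early departure from a ring. It pays at most $NR+7HN\varepsilon'\le K$.

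If the input is not in the language, any policy reaches WIN without an accident and within $H$ cycles with probability at most $1/4$. An accident occurs before the number of cycles exceeds $H$ with probability at most $N\varepsilon'\le1/4$. In all other cases the agent pays at least $H$. Hence $W\ge H/2=GK$. ∎
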